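\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\IV}{\theta_{\mathrm{IV}}}
\newcommand{\LS}{\theta_{\mathrm{LS}}}
\newcommand{\AD}{\theta_{\mathrm{AD}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\Large When Are Two Estimands That Agree Both Right?\\[4pt]
Generic Tests of Causal Identification from a Single Comparison}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent This study shows that the equality of two standard estimands can establish that both are the average treatment effect, although neither unconfoundedness nor instrument validity is assumed. We consider a binary treatment with common support, together with pre-treatment covariates and instruments. The conclusion holds under arbitrary confounding and effect heterogeneity, for almost every amount of random noise in treatment selection. This genericity requirement takes the place of faithfulness. Among instrumental variable, least squares and nonparametric adjustment estimands, we determine exactly which comparisons have this property. Estimands of different types always have it, so the Durbin--Wu--Hausman restriction generically certifies identification without a maintained valid instrument. Two least squares estimands have it if and only if their controls explain different shares of the variance of the treatment. Two adjustment estimands have it if and only if their propensity scores have mutually singular distributions. Two instrumental variable estimands never have it. We also give a necessary and sufficient criterion for all regular tests that are linear in the outcome. Finally, for least squares and (with bounded outcomes) for adjustment, we bound the bias by the distance to an instrumental variable estimand, outside a small set of noise levels.
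\end{abstract}

\section{Introduction}

Empirical researchers commonly defend a causal estimate by showing that a different method gives the same answer. They compare least squares with instrumental variables (IV), a short regression with a long one, or regression with weighting. The usual theory supports this practice only in part. The test of Durbin (1954), Wu (1973) and Hausman (1978) maintains that one of the two estimators is consistent. If both are in doubt, they might share the same bias.

Huber and Kueck (2022) show that a maintained identifying assumption is not always needed. Under faithfulness, if a relevant suspected instrument is independent of the outcome given the treatment and covariates, then the treatment is unconfounded and the instrument is valid. With rich covariates, this restriction consists of infinitely many equations. Their basic test averages these into one number, and they point out that violations may cancel in the average. This raises a general question: which testable restrictions establish identification, and can a single equation be enough?

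In this paper, we answer the question for regular tests that are linear in the outcome, with a binary treatment, common support, and pre-treatment covariates and instruments. Apart from finite variances, the joint distribution of confounders, instruments and potential outcomes is unrestricted. We ask only that the rule selecting units into treatment not be exceptional. To define this, we let the rule tremble: some randomly chosen units are treated and some are left untreated, whatever the rule says. Our conclusions hold for every rule and almost every pair of tremble rates. If selection depends on finitely many states, they hold for almost every table of treatment probabilities.

Our main result, Theorem \ref{th:main}, classifies all comparisons among IV, least squares and nonparametric covariate adjustment. Equality of two such estimands generically implies that both are the average treatment effect (ATE) in exactly three cases:
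\begin{itemize}
\item they are of different types (a regression whose controls do not predict the treatment is a difference in means and counts as adjustment);
\item both are least squares estimands, and the regressions of the treatment on the two sets of controls have different $R^2$;
\item both are adjustment estimands, and the distributions of their propensity scores are mutually singular.
\end{itemize}
Each condition concerns the observed distribution. In every other case, there is a population in which the treatment affects nobody, while the estimands agree at all tremble rates and are nonzero at almost all of them. Thus one equation can be enough, and several of the successful comparisons need no instrument.

The reason is easiest to see for the Hausman comparison. As trembles become frequent, the study turns into a randomized experiment, so least squares converges to the ATE. In suitable coordinates, any IV estimand is an affine function of the tremble rates, whether or not the instrument is valid. If the two agree on a set of positive measure, they agree everywhere by analyticity. An affine function with a finite limit is constant, so both were equal to the ATE all along.

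We obtain three further results. For real-valued treatments, the Hausman comparison and the comparison of two regressions with different treatment $R^2$ can mislead at no more than three values of a scalar noise rate. For the averaged statistic of Huber and Kueck, we determine when it certifies adjustment for the instrument and the covariates. Finally, we show how approximate agreement limits the bias, outside a set of noise rates of prescribed measure $\alpha$.

The closest earlier work is that of Entner, Hoyer and Spirtes (2013) and Huber and Kueck (2022), from whom we take the idea that an observed restriction combined with relevance can establish identification. Apfel et al.\ (2024) learn the instrument and the controls from the data. Bhattacharya and Nabi (2022) certify the front-door model by a Verma constraint, while Kummerfeld, Lim and Shi (2022) and Xie et al.\ (2024) validate proxy variables by rank constraints in linear models. Each of these studies treats a particular kind of restriction under a corresponding faithfulness assumption. Our use of null sets follows the standard justification of faithfulness (Meek, 1995). Asking whether a property survives changes of mechanism follows the notion of stability in Pearl (2000, Chapters 2 and 6). The term `tremble' is borrowed from the literature following Selten (1975).

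A second literature compares estimators. De Luna and Johansson (2014) and Donald, Hsu and Lieli (2014) test unconfoundedness given a valid instrument. Altonji, Elder and Taber (2005) and Oster (2019) assess omitted variable bias through assumptions that link selection on observables and unobservables. Lu and White (2014) show that common robustness checks are neither necessary nor sufficient for validity. Parente and Santos Silva (2012) explain why agreement among instruments does not validate them, a point that reappears as one negative case of our classification. In epidemiology, Lawlor, Tilling and Davey Smith (2016) recommend comparing methods with unrelated sources of bias. Theorem \ref{th:main} gives an exact and observable version of that requirement. We are not aware of an earlier result of this kind.

Section \ref{sec:ass} states the assumptions and the general criterion. Section \ref{sec:main} classifies comparisons of estimands. Section \ref{sec:hk} returns to conditional mean independence, and Section \ref{sec:approx} treats approximate agreement. Section \ref{sec:con} concludes. Proofs are in the appendix.

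\section{Assumptions and Criterion for Certification}\label{sec:ass}

Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes, $Y=Y(D)$ the observed outcome, and $\tau=E[Y(1)-Y(0)]$ the ATE. The vector $V$ collects the observed pre-treatment variables, including covariates $X$ and suspected instruments $Z$. The variable $U$ collects everything on which selection depends. It may contain parts of $V$, unobserved confounders, and the potential outcomes themselves. We call the law of $(V,U,Y(0),Y(1))$ the \emph{structure}, and the observable law of $(V,D)$ the \emph{design}.

\begin{assumption}[Causal structure]\label{a1}
$E[Y(d)^2]<\infty$ for $d=0,1$, and
\[
\Pr(D=1\mid V,U,Y(0),Y(1))=\pi(U)
\]
for a selection rule $\pi$. Changing $\pi$ does not change the structure.
\end{assumption}

\noindent Assumption \ref{a1} excludes interference between units and effects of the treatment on $V$. It imposes no exclusion restriction, exogeneity, monotonicity or functional form.

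\begin{assumption}[Common support]\label{a2}
$c\le\Pr(D=1\mid V)\le1-c$ for some $c\in(0,1/2]$.
\end{assumption}

For $t=(t_0,t_1)\in[0,\infty)^2$, write $m=1+t_0+t_1$ and define the \emph{tremble}
\[
\pi_t=\frac{\pi+t_1}{m}.
\]
A unit follows $\pi$ with probability $1/m$ and is assigned to $d$ with probability $t_d/m$. This adds no arrow to the causal graph and preserves common support, possibly with a smaller $c$. The researcher neither performs nor observes the trembles. They only index rules that might have generated the data. With $D_1=D$ and $D_0=1-D$, expectations under $\pi_t$ are given by
\begin{equation}\label{eq:mix}
E_t[g(V,D,Y)]=\frac1m\sum_{d=0}^1E\big[(D_d+t_d)\,g(V,d,Y(d))\big].
\end{equation}

A \emph{linear statistic} is a population quantity $\theta=E[w(V,D)Y]$ whose square-integrable weight $w$ may depend on the design. Its \emph{profile} $\theta(t)$ is its value under $\pi_t$, where its weight is $w_t$. Put $y_d=E[Y(d)\mid V,D]$ and $y=(y_0,y_1)$. For pairs of square-integrable functions of $(V,D)$, use the inner product $\langle k,y\rangle=E[k_0y_0+k_1y_1]$. By \eqref{eq:mix},
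\[
\theta(t)=\langle K^\theta(t),y\rangle,\qquad K^\theta_d(t)=\frac{(D_d+t_d)\,w_t(V,d)}{m}.
\]
Likewise $\tau=\langle K^\tau,y\rangle$ with $K^\tau=(-1,1)$. The design determines $K^\theta(t)$ for all $t$.

\begin{assumption}[Regular statistics]\label{a3}
Each statistic is defined at a design with common support if and only if it is defined at any given tremble of that design. Its profiles are real analytic on a neighborhood of $[0,\infty)^2$. When $U$ has finite support, its domain and its value are Borel measurable in $\pi$.
\end{assumption}

\noindent All specific statistics below satisfy Assumption \ref{a3}, as their explicit profiles show.

A \emph{test} is a finite or countable family of linear statistics $\Delta_i$. It \emph{passes} if all of them are zero, and it passes \emph{stably} at $\pi$ if it passes at every $\pi_t$. It \emph{certifies} the linear statistic $\theta$ at a design if $\theta=\tau$ for all structures and rules that generate this design and at which the test passes stably. Part (ii) of our first theorem shows that stability need not be checked.

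\begin{theorem}\label{th:general}
Under Assumptions \ref{a1}--\ref{a3}, the following holds.
\begin{enumerate}
\item[(i)] The test certifies $\theta$ at a design if and only if
\begin{equation}\label{eq:span}
K^\theta(0)-K^\tau\ \in\ \mathcal S:=\overline{\operatorname{span}}\,\{K^{\Delta_i}(t):\text{all }i,\ t\in[0,\infty)^2\}.
\end{equation}
\item[(ii)] Fix any structure and consider the implication: if the test passes and the design satisfies \eqref{eq:span}, then $\theta=\tau$. For every rule $\pi$, this implication is true at $\pi_t$ for Lebesgue-almost every $t$. If $U$ has finite support $\mathcal U$, it is true for almost every $\pi\in(0,1)^{\mathcal U}$.
\item[(iii)] Any design violating \eqref{eq:span} is generated by a structure and a rule such that the test passes at every $t$, while $\theta(t)\ne\tau$ at $t=0$ and at almost every $t$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:span} plays the role of instrument relevance for a general test. We now solve it for the comparisons made in applied work.

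\section{Agreement of Two Estimands}\label{sec:main}

We consider three types of estimands. None is assumed to be correctly specified, and two estimands may use different components of $V$. Let $q=E[D]$.

\paragraph{Instrumental variables.} Let $\zeta(V)$ be square-integrable with $E[\zeta]=0$ and $E[\zeta D]\ne0$, and set $\IV=E[\zeta Y]/E[\zeta D]$. The function $\zeta$ may depend on the design, provided that trembles only rescale it. We normalize $E[\zeta D]=1$. This covers the Wald ratio and the covariate-adjusted ratio of Fr\"olich (2007). It also covers two-stage least squares with a constant, controls and several instruments, where $\zeta$ is the residualized first-stage fit.

\paragraph{Least squares.} Let $\ell(V)$ be the projection of $D$ on a fixed closed subspace of $L^2(V)$ that contains the constants, and set $\LS=E[(D-\ell)Y]/E[(D-\ell)^2]$. This is the coefficient on $D$ in a linear or partially linear regression. Write $v=\Var(\ell)$ and $R^2=v/\Var(D)$. If $R^2=0$, then $\LS$ is the difference in means, which we assign to the next type.

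\paragraph{Adjustment.} For a possibly empty set of covariates $X$ with propensity score $p=\Pr(D=1\mid X)$, set
\[
\AD=E\big[E[Y\mid D=1,X]-E[Y\mid D=0,X]\big]=E\Big[\frac{DY}{p}-\frac{(1-D)Y}{1-p}\Big].
\]
This is the target of nonparametric matching, weighting and doubly robust machine learning (Chernozhukov et al., 2018).

\medskip
The three types respond to trembles in different ways.

\begin{lemma}\label{lem:profile}
Under Assumptions \ref{a1} and \ref{a2}, there is an affine function $L$ such that
\begin{align}
\IV(t)&=E[\zeta Y]+t_0E[\zeta Y(0)]+t_1E[\zeta Y(1)],\label{eq:iv}\\
\LS(t)&=\tau+\frac{L(t)}{(q+t_1)(1-q+t_0)-v},\label{eq:ls}\\
\AD(t)&=\tau+E\Big[\frac{(D-p)Y(1)}{p+t_1}\Big]+E\Big[\frac{(D-p)Y(0)}{1-p+t_0}\Big].\label{eq:ad}
\end{align}
\end{lemma}

The unknown confounding enters the numerators only. The denominators are determined by the design, and two nonzero biases cannot coincide as functions of $t$ if their singularities lie in different places. Accordingly, we call two estimands $\theta_1,\theta_2$ \emph{separated} if one of the following holds:
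\begin{enumerate}
\item[(a)] they are of different types;
\item[(b)] both are least squares estimands and $R_1^2\ne R_2^2$;
\item[(c)] both are adjustment estimands and the laws of their propensity scores are mutually singular, that is, $\Pr(p_1\in B)=1$ and $\Pr(p_2\in B)=0$ for some Borel set $B$.
\end{enumerate}
A tremble applies the same increasing affine map to every $\ell$ and every $p$. It therefore leaves separation unchanged, and separation can be read off the observed design.

\begin{theorem}\label{th:main}
Under Assumptions \ref{a1} and \ref{a2}, let $\theta_1,\theta_2$ be estimands of the three types above. The restriction $\theta_1=\theta_2$ certifies their common value if and only if they are separated. More precisely:
\begin{enumerate}
\item[(i)] If they are separated, then for every structure either $\theta_1(t)=\theta_2(t)=\tau$ for all $t$, or the set $\{t:\theta_1(t)=\theta_2(t)\}$ has Lebesgue measure zero.
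\item[(ii)] Any design at which they are not separated is generated by a rule and a structure with bounded outcomes $Y(0)=Y(1)$ such that $\theta_1(t)=\theta_2(t)$ for all $t$, and the common value is nonzero at $t=0$ and at almost every $t$.
\end{enumerate}
\end{theorem}

By Theorem \ref{th:general}(ii), if $U$ has finite support, separated estimands that agree are both correct for almost every table of treatment probabilities. Each of the following equalities thus generically identifies the ATE:
\begin{itemize}
\item least squares equals two-stage least squares, for any instruments with a nonzero first stage;
\item the coefficient on $D$ is unchanged by adding controls that improve the linear prediction of $D$;
\item the partially linear and adjustment estimands based on the \emph{same} covariates coincide, and the propensity score is not constant.
\end{itemize}
The proof of (i) uses only the forms \eqref{eq:iv}--\eqref{eq:ad}. It remains valid if estimand $j$ uses the outcome $Y-W_j$ for a fixed square-integrable $W_j(V)$, because this leaves $\tau$ unchanged. Hence (i) also applies to the comparison of unconditional difference-in-differences with adjustment for lagged outcomes, provided that $\Pr(p=q)=0$.

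Three qualifications are needed. First, disagreement does not refute identification, since valid estimands may weight heterogeneous effects differently. Second, agreement certifies the number and not the usual assumptions behind it. Let $Z$ be uniform on $\{-1,0,1\}$, $\pi=1/2+Z/4$ and $Y(d)=d+Z^2$. The Wald ratio and the difference in means equal $\tau=1$ at every $t$, although the exclusion restriction fails. Third, exceptional rules exist. If $p$ takes only the values $1/3$ and $2/3$, the partially linear and adjustment estimands have identical weights and agree under any confounding. The weights cease to coincide under any tremble with $t_0\ne t_1$.

For regression and IV, there is a one-parameter version that allows any real-valued treatment. Let $D'$ have the same law as $D$ and be independent of $(V,D,Y(\cdot))$. For $s\ge0$, replace $D$ by $D'$ independently with probability $s/(1+s)$, and write $\theta(s)$ for the resulting estimand, with $\zeta$ unchanged up to scale. The target is the regression slope in the randomized experiment,
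\[
\tau^*=\Cov(D',Y(D'))/\Var(D').
\]
It equals the ATE when $D$ is binary.

\begin{theorem}\label{th:real}
Let $D$ be real-valued and nonconstant, let $V$ be unaffected by the treatment, and let $D$, $Y(D)$ and $Y(D')$ be square-integrable. Let $\theta_1$ be a least squares coefficient with $0\le R_1^2<1$. Let $\theta_2$ be either an IV estimand or a least squares coefficient with $R_2^2<1$ and $R_2^2\ne R_1^2$. Then either $\theta_1(s)=\theta_2(s)=\tau^*$ for all $s\ge0$, or $\theta_1(s)=\theta_2(s)$ for at most three values of $s$.
\end{theorem}

\section{Averaging Conditional Mean Independence}\label{sec:hk}

We return to a binary treatment and take $V=(Z,X)$ with a binary suspected instrument $Z$. Let $\mu(z,d,x)=E[Y\mid Z=z,D=d,X=x]$. Huber and Kueck (2022) study the restriction
\begin{equation}\label{eq:cmi}
\mu(1,D,X)=\mu(0,D,X)\quad\text{almost surely}
\end{equation}
and its average $\Delta_{\mathrm{HK}}=E[\mu(1,D,X)-\mu(0,D,X)]$. Whether averaging loses the ability to certify the ATE depends on how it is done. Define
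\[
\rho=\Pr(Z=1\mid X),\qquad p=p(Z,X)=\Pr(D=1\mid Z,X),\qquad\bar p=\Pr(D=1\mid X),
\]
\[
\kappa=p(1,X)-p(0,X),\qquad\chi=\frac{Z-\rho}{\rho(1-\rho)},\qquad\omega=\kappa\,\frac{(Z-\rho)^2}{\rho(1-\rho)}.
\]
Let $\theta_W=E[\chi Y/\kappa]$ be the average of the conditional Wald ratios, an estimand studied by Wang and Tchetgen Tchetgen (2018). Write $\AD^X$ and $\AD^{Z,X}$ for adjustment for $X$ and for $(Z,X)$.

\begin{theorem}\label{th:hk}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\rho$ be bounded away from $0$ and $1$.
\begin{enumerate}
\item[(i)] If $E[\kappa^{-2}]<\infty$, the single equation $\theta_W=\AD^X$ is implied by \eqref{eq:cmi} and certifies $\AD^X$.
\item[(ii)] If $\bar p$ is not constant, $\Delta_{\mathrm{HK}}=0$ certifies $\AD^{Z,X}$ if and only if $\omega$ is almost surely nonzero and almost surely equal to a function of $p$.
\item[(iii)] $\Delta_{\mathrm{HK}}=0$ certifies $\AD^X$ only if $\rho(1-\rho)\kappa/\{\bar p(1-\bar p)\}$ is almost surely constant.
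\end{enumerate}
\end{theorem}

Part (i) replaces the infinitely many equations in \eqref{eq:cmi} by one, for covariates of any dimension and with unrestricted effect heterogeneity. The condition on $\omega$ in (ii) holds when $X$ is discrete and the cells of $(Z,X)$ have distinct propensity scores. It fails, for instance, when $\kappa$ and $\rho\ne1/2$ are constant and the laws of $p(0,X)$ and $p(1,X)$ are not mutually singular. As in Theorem \ref{th:main}, the negative statements refer to guarantees over all structures. Further assumptions on the outcome equation could exclude the counterexamples.

\section{Approximate Agreement}\label{sec:approx}

A sample can show only that two estimands are close. In the worst case, a nearly satisfied restriction is compatible with a large bias (Robins et al., 2003; Cornia and Mooij, 2014). We now bound the measure of the noise rates at which this occurs. Throughout, $\alpha\in(0,1)$.

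\begin{theorem}\label{th:linear}
In the setting of Theorem \ref{th:real}, for all $s\in[0,1]$ outside a set of measure at most $\alpha$,
\begin{equation}\label{eq:lin}
|\theta_1(s)-\tau^*|\le(9/\alpha)^3\,\lambda(s)\,|\theta_1(s)-\theta_2(s)|.
\end{equation}
Here $\lambda(s)=1$ if $\theta_2$ is an IV estimand. Otherwise
\[
\lambda(s)=\frac{1-R_2^2(s)}{|R_1^2(s)-R_2^2(s)|},
\]
where $R_j^2(s)$ is the treatment $R^2$ observed at $s$. In the IV case with $\alpha\le1/2$, the statement becomes false if $(9/\alpha)^3$ is replaced by $1/(9\alpha^3)$.
\end{theorem}

In the IV case, the factor does not depend on the strength of the instrument, the number of controls or the amount of confounding. In the regression case, the bound resembles the adjustment of Oster (2019), but it involves the $R^2$ of the treatment and needs no assumption of proportional selection.

Nonparametric adjustment behaves differently, because its bias is a mixture of arbitrarily many rational functions. The exponent of the bound then depends on $\alpha$.

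\begin{theorem}\label{th:holder}
Let Assumptions \ref{a1} and \ref{a2} hold with $|Y(d)|\le1$, and consider any adjustment estimand and any IV estimand. For all $t\in[0,1]^2$ outside a set of measure at most $\alpha$,
\begin{equation}\label{eq:hold}
|\AD(t)-\tau|\le9c^{-3}\,|\AD(t)-\IV(t)|^{\beta},\qquad\beta=\frac{c}{4\log(44/\alpha)}.
\end{equation}
The order $1/\log(1/\alpha)$ of the exponent is optimal. For $c=1/4$ and $\alpha\le1/12$, the statement is false for every exponent larger than $\log44/\log(1/\alpha)$, whatever constant replaces $9c^{-3}$.
\end{theorem}

These bounds give confidence intervals. Suppose that $s$ is drawn uniformly from $[0,1]$ before the data are sampled. Suppose also that, with probability at least $1-\alpha'$, a least squares estimate $\hat\theta_1$ and an IV estimate $\hat\theta_2$ lie within $r_1$ and $r_2$ of their estimands. By the union bound,
\[
\hat\theta_1\pm\Big\{r_1+(9/\alpha)^3\big(|\hat\theta_1-\hat\theta_2|+r_1+r_2\big)\Big\}
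\]
covers $\tau^*$ with probability at least $1-\alpha-\alpha'$. If the estimands agree and the estimation errors and radii are of order $n^{-1/2}$, so is its length. The same construction based on \eqref{eq:hold}, with $t$ uniform on $[0,1]^2$, gives length of order $n^{-\beta/2}$. Coverage is an average over the noise rate. The constants are too large for routine use, and the lower bounds show that their poor dependence on $\alpha$ is unavoidable. In particular, an insignificant Hausman statistic with a wide confidence interval certifies very little.

\section{Conclusion}\label{sec:con}

For a binary treatment with common support and pre-treatment covariates, we characterized the regular linear tests that establish identification of the ATE under generic treatment selection. A single comparison of two estimands often suffices. Among IV, least squares and adjustment estimands, it suffices exactly when the two are separated, which is a property of the observed design. This gives the Hausman test and coefficient stability checks a justification that does not presuppose the validity of either estimator.

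Genericity remains an assumption. Our results do not cover a particular rule that lies in the exceptional set, or a rigid family of rules that is not closed under trembles, such as an exact probit model. We have also not studied the finite sample performance of the intervals in Section \ref{sec:approx}.

\appendix
\section{Proofs}

We use three standard facts.
\begin{enumerate}
\item[(F1)] A real analytic function on a connected open set is either identically zero or has a zero set of Lebesgue measure zero (Mityagin, 2020).
\item[(F2)] If a finite signed measure $\nu$ on $[c,1]$ satisfies $\int(x+t)^{-1}\nu(dx)=0$ for all $t\ge0$, then $\nu=0$. Indeed, expanding in $1/t$ shows that all its moments vanish.
\item[(F3)] A measurable subset of $\mathbb R$ of measure greater than $N\delta$ contains points $x_0<\dots<x_N$ with gaps at least $\delta$. To find them, choose points greedily from the left in a compact subset of measure greater than $N\delta$. For such points,
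\[
\sum_{i=0}^N\prod_{k\ne i}|x_i-x_k|^{-1}\le\delta^{-N}\sum_{i=0}^N\frac1{i!(N-i)!}=\frac{2^N}{N!\,\delta^N}.
\]
\end{enumerate}
Interpolation at the points in (F3), as used below, is the classical approach to Remez-type inequalities.

\subsection{Proof of Theorem \ref{th:general}}

The test passes stably if and only if $y\perp\mathcal S$. Under \eqref{eq:span}, this gives $\theta-\tau=\langle K^\theta(0)-K^\tau,y\rangle=0$.

If \eqref{eq:span} fails, let $y\ne0$ be the projection of $K^\theta(0)-K^\tau$ on $\mathcal S^\perp$. Draw $(V,U)$ from the given design, so that $U$ is binary, and put
\begin{equation}\label{eq:construct}
\pi(U)=U,\qquad Y(d)=y_d(V,U).
\end{equation}
Then $D=U$ at $t=0$, the test passes at all $t$, and $\theta(0)-\tau=\|y\|^2>0$. By (F1), $\theta(t)\ne\tau$ almost everywhere. This proves (i) and (iii).

For (ii), call a rule \emph{accidental} if the test passes there, but not stably. By (i), the implication holds at every rule that is not accidental. Direct calculation gives $(\pi_t)_{t'}=\pi_{t+mt'}$. Hence, if all profiles $\Delta_i(\cdot)$ vanish identically, no $\pi_t$ is accidental. Otherwise the test passes only on a null set of $t$, by (F1). This proves the first claim.

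If $\mathcal U$ is finite, the set $\mathcal A\subset(0,1)^{\mathcal U}$ of accidental rules is Borel, because stability can be checked at rational $t$. For every $\pi\in(0,1)^{\mathcal U}$, the set $\{t:\pi_t\in\mathcal A\}$ is null. (It is empty if the test is undefined at $\pi$.) By Fubini's theorem, $\{\pi:\pi_t\in\mathcal A\}$ is null for almost every $t$. The map $\pi\mapsto\pi_t$ is an affine bijection onto the cube $(t_1/m,(1+t_1)/m)^{\mathcal U}$, so $\mathcal A$ meets this cube in a null set. Letting $t\to0$ along a sequence of such values shows that $\mathcal A$ is null. \qed

\subsection{Proof of Lemma \ref{lem:profile}}

Since $E[\zeta]=0$, \eqref{eq:mix} gives $E_t[\zeta D]=1/m$. Applying it to $\zeta Y$ yields \eqref{eq:iv}.

Under $\pi_t$, the projection of the treatment is $\ell_t=(\ell+t_1)/m$, and $1-\ell_t=(1-\ell+t_0)/m$. Moreover $E_t[(D-\ell_t)^2]=E_t[D(1-\ell_t)]$ and $\Cov(D,\ell)=v$. Therefore
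\begin{equation}\label{eq:lsfull}
\LS(t)=\frac{E\big[(D+t_1)(1-\ell+t_0)Y(1)-(1-D+t_0)(\ell+t_1)Y(0)\big]}{(q+t_1)(1-q+t_0)-v}.
\end{equation}
Up to affine terms, the numerator is $\tau t_0t_1$ and the denominator is $t_0t_1$. This proves \eqref{eq:ls}.

Finally, the propensity score under $\pi_t$ is $(p+t_1)/m$, so
\[
\AD(t)=E\Big[\frac{D+t_1}{p+t_1}Y(1)-\frac{1-D+t_0}{1-p+t_0}Y(0)\Big].
\]
This rearranges to \eqref{eq:ad}. \qed

\subsection{Proof of Theorem \ref{th:main}}

\emph{Part (i).} If the profiles agree on a set of positive measure, they agree everywhere by (F1). We show that they then equal $\tau$. Put $a=q+t_1$ and $b=1-q+t_0$. For an adjustment estimand, define the finite signed measures
\[
\nu_d(B)=E[(D-p)Y(d)\mathbf 1\{p\in B\}].
\]
They are absolutely continuous with respect to the law of $p$. By \eqref{eq:ad},
\begin{equation}\label{eq:F}
\AD(t)-\tau=F_1(t_1)+F_0(t_0),\quad F_1(t_1)=\int\frac{\nu_1(dx)}{x+t_1},\quad F_0(t_0)=\int\frac{\nu_0(dx)}{1-x+t_0},
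\end{equation}
and both $F_d$ vanish at infinity. There are four cases.

\emph{IV and another type.} By \eqref{eq:ls} and \eqref{eq:F}, the profile of the other estimand tends to $\tau$ along every ray from the origin in the open quadrant. The IV profile is affine, so it is identically $\tau$.

\emph{Least squares and adjustment.} Write $L=l+l_1a+l_0b$, so that
\[
\frac{l+l_1a+l_0b}{ab-v}=F_1(t_1)+F_0(t_0).
\]
Letting $b\to\infty$ gives $F_1=l_0/a$, and letting $a\to\infty$ gives $F_0=l_1/b$. Substituting and clearing denominators yields $l\,ab+v(l_1a+l_0b)=0$ identically. Since $v>0$, we obtain $l=l_0=l_1=0$.

\emph{Two least squares estimands.} The identity $L_1(ab-v_2)=L_2(ab-v_1)$ reads $ab(L_1-L_2)=v_2L_1-v_1L_2$. The right side has degree at most one, so $L_1=L_2$. Then $(v_2-v_1)L_1=0$, and $v_1\ne v_2$ gives $L_1=L_2=0$.

\emph{Two adjustment estimands.} Letting $t_0\to\infty$ and using (F2) shows that the two estimands have the same $\nu_1$. This measure is absolutely continuous with respect to two mutually singular laws, so it is zero. The same argument applies to $\nu_0$.

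\medskip
\emph{Part (ii).} We use \eqref{eq:construct} with $Y(0)=Y(1)=\xi(V,U)$ for a bounded $\xi$.

For two IV estimands or two least squares estimands, take $\xi=U$. By \eqref{eq:iv} and \eqref{eq:lsfull},
\[
\IV(t)=m,\qquad\LS(t)=\frac{m\{q(1-q)-v\}}{ab-v}.
\]
Both are positive. The first does not depend on $\zeta$, and the second depends on the controls only through $v$.

For two adjustment estimands, \eqref{eq:ad} gives
\[
\theta_j(t)=E[\xi\,(D-p_j)\varphi_t(p_j)],\qquad\varphi_t(x)=\frac1{x+t_1}+\frac1{1-x+t_0}.
\]
Write $h(x)=1/\{x(1-x)\}$ for $\varphi_t$ at $t=0$. Let $\mathcal L$ be the closure in $L^1(V,D)$ of the linear space of functions
\[
(D-p_1)\varphi(p_1)-(D-p_2)\varphi(p_2),\qquad\varphi\text{ bounded and Borel on }[c,1-c].
\]
We claim that $(D-p_1)h(p_1)\notin\mathcal L$. Given the claim, the Hahn--Banach theorem provides a bounded $\xi$ that annihilates $\mathcal L$ and has $\theta_1(0)=1$. The two profiles then coincide, and they are nonzero almost everywhere by (F1).

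Suppose the claim is false. Passing to a subsequence, we find functions $\varphi_n$ such that $A_n=\varphi_n(p_1)-h(p_1)$ and $B_n=\varphi_n(p_2)$ satisfy
\[
(D-p_1)A_n-(D-p_2)B_n\to0\quad\text{almost surely}.
\]
By common support, for almost every $V$ this holds at both $D=0$ and $D=1$. Hence $A_n-B_n\to0$ and $(p_2-p_1)B_n\to0$. On $\{p_1=p_2\}$ we have $A_n-B_n=-h(p_1)\ne0$, so this event is null. It follows that $A_n\to0$ and $B_n\to0$ almost surely. The Borel set $\{x:\varphi_n(x)\to h(x)\}$ therefore contains $p_1$ with probability one and $p_2$ with probability zero. This contradicts the assumption that the estimands are not separated. \qed

\subsection{Proof of Theorem \ref{th:real}}

Centering and rescaling the treatment multiplies all slopes by the same constant, so assume $E[D]=0$ and $\Var(D)=1$. Put $u=1+s$ and $Y'=Y(D')$. At $s$, the projection of the treatment is $\ell/u$ and its residual variance is $1-R^2/u^2$. Hence
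\[
\LS(s)=\frac{uE[DY]-E[\ell Y]+(u-1)\{u\tau^*-E[\ell Y']\}}{u^2-R^2}=\tau^*+\frac{L(u)}{u^2-R^2}
\]
with $L$ affine. Similarly, $\IV(s)=E[\zeta Y]+(u-1)E[\zeta Y']=\tau^*+A(u)$ with $A$ affine.

Write $Q_j=u^2-R_j^2$, which is positive for $u\ge1$. In the IV case and the least squares case, respectively,
\begin{equation}\label{eq:cubic}
\theta_1-\theta_2=\frac{P}{Q_1},\quad P=L_1-AQ_1;\qquad\qquad\theta_1-\theta_2=\frac{P}{Q_1Q_2},\quad P=L_1Q_2-L_2Q_1.
\end{equation}
In both cases $P$ has degree at most three. Its remainder on division by $Q_1$ is $\tilde P=L_1$ in the first case and $\tilde P=(R_1^2-R_2^2)L_1$ in the second. If $P$ has four roots, then $P=0$. Hence $L_1=0$ and $\theta_1=\theta_2=\tau^*$ for all $s$. \qed

\subsection{Proof of Theorem \ref{th:hk}}

We use the identities $E[\chi g(Z,X)\mid X]=g(1,X)-g(0,X)$ and $p-\bar p=(Z-\rho)\kappa$. The second gives $\omega=\chi(p-\bar p)$.

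For (i), $\zeta=\chi/\kappa$ is square-integrable, has $E[\zeta]=0$ and $E[\zeta D]=1$, and is only rescaled by trembles. So $\theta_W$ is an IV estimand and Theorem \ref{th:main} applies. Under \eqref{eq:cmi},
\[
E[\chi Y\mid X]=\kappa\,\{E[Y\mid D=1,X]-E[Y\mid D=0,X]\},
\]
which gives $\theta_W=\AD^X$.

For (ii) and (iii), we first compute $\mathcal S$. We have
\[
\Delta_{\mathrm{HK}}=E\Big[\chi\Big\{\frac{\bar pD}{p}+\frac{(1-\bar p)(1-D)}{1-p}\Big\}Y\Big].
\]
With $\varepsilon=D-p$, the corresponding $K(t)$ satisfies
\[
mK_0(t)=\chi(1-\bar p+t_0-\varepsilon)-\frac{\omega\varepsilon}{1-p+t_0},\qquad mK_1(t)=\chi(\bar p+t_1+\varepsilon)-\frac{\omega\varepsilon}{p+t_1}.
\]
Thus $m\langle K(t),y\rangle$ is an affine function of $t$ plus two transforms of the form in \eqref{eq:F}. By taking limits along rays and then using (F2), it vanishes identically if and only if the affine part and both signed measures $E[\omega\varepsilon y_d\mathbf 1\{p\in\cdot\}]$ vanish. Let $\mathcal W$ be the $L^2$ closure of $\{\omega\varepsilon\varphi(p):\varphi\text{ bounded and Borel}\}$. Taking orthogonal complements gives
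\[
\mathcal S=(\mathcal W\times\mathcal W)+\operatorname{span}\big\{(\chi,0),\ (0,\chi),\ \big(\chi(1-\bar p-\varepsilon),\chi(\bar p+\varepsilon)\big)\big\}.
\]
The sum is closed because its second term is finite-dimensional. Elements of $\mathcal W$ have mean zero given $V$. An element of $\mathcal S$ with coefficients $a_0,a_1,b$ on the three displayed vectors therefore has conditional mean
\begin{equation}\label{eq:cm}
\big(\chi\{a_0+b(1-\bar p)\},\ \chi\{a_1+b\bar p\}\big)
\end{equation}
given $V$.

For $\theta=\AD^{Z,X}$, the vector $K^\theta(0)-K^\tau=(\varepsilon/(1-p),\varepsilon/p)$ has conditional mean zero. As $\chi\ne0$ and $\bar p$ is not constant, \eqref{eq:cm} forces $a_0=a_1=b=0$. So \eqref{eq:span} holds if and only if $\varepsilon/p$ and $\varepsilon/(1-p)$ lie in $\mathcal W$. If they do, common support gives $\omega\varphi_n(p)\to1/p$ almost surely along some sequence. Then $\omega\ne0$, and $\omega=1/\{p\lim_n\varphi_n(p)\}$ is a function of $p$. Conversely, if $\omega=\omega(p)\ne0$, take
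\[
\varphi_n(x)=\frac{\mathbf 1\{|\omega(x)|>1/n\}}{x\,\omega(x)},
\]
and likewise with the factor $1-x$ in place of $x$. Dominated convergence proves (ii).

For $\theta=\AD^X$, the vector $K^\theta(0)-K^\tau$ has conditional mean
\[
\Big(\frac{p-\bar p}{1-\bar p},\frac{p-\bar p}{\bar p}\Big)=\chi\,\rho(1-\rho)\kappa\,\Big(\frac1{1-\bar p},\frac1{\bar p}\Big).
\]
Equate this to \eqref{eq:cm}, divide by $\chi$ and add the two components. This gives $\rho(1-\rho)\kappa/\{\bar p(1-\bar p)\}=a_0+a_1+b$, which proves (iii). \qed

\subsection{Proof of Theorem \ref{th:linear}}

Take $P$ and $\tilde P$ from the proof of Theorem \ref{th:real}, and put $\eta=(\alpha/9)^3$. We show that the set
\[
\mathcal B=\{u\in[1,2]:|P(u)|<\eta|\tilde P(u)|\}
\]
has measure at most $\alpha$. Outside $\mathcal B$, inequality \eqref{eq:lin} follows from \eqref{eq:cubic}, $\theta_1-\tau^*=L_1/Q_1$ and $R_j^2(s)=R_j^2/u^2$.

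If the measure exceeds $\alpha$, choose $u_0,\dots,u_3\in\mathcal B$ by (F3), with $\delta=\alpha/3$. Let $\Pi_i(u)=\prod_{k\ne i}(u-u_k)$ and $\sigma_i=\sum_{k\ne i}u_k\in[3,6]$. The remainder of $\Pi_i$ on division by $Q_1$ is $\tilde\Pi_i=\Pi_i+(\sigma_i-u)Q_1$. On $[1,2]$ it satisfies $|\tilde\Pi_i|\le1+(6-u)u^2\le17$. Taking remainders in Lagrange's formula gives
\[
\tilde P=\sum_i\frac{P(u_i)}{\Pi_i(u_i)}\,\tilde\Pi_i.
\]
Let $M=\max_i|\tilde P(u_i)|$, which is positive. Evaluating at a maximizing point yields
\[
M\le\eta M\cdot17\cdot\frac{8}{6\delta^3}=\frac{68}{81}M,
\]
a contradiction.

For the lower bound, let $X,Z$ be independent and uniform on $\{-1,1\}$, and let $\Pr(D=1\mid X,Z)=1/2+(X+Z)/8$. Use the controls $(1,X)$, the instrument $\zeta=8Z$, and construction \eqref{eq:construct} with $Y(0)=0$. Replacement at rate $s$ is the tremble $t_0=t_1=s/2$. With $S=2U-1$, equations \eqref{eq:iv} and \eqref{eq:lsfull} give $Q_1=u^2-1/16$ and
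\[
L_1(u)=E\big[\{u(S-X/4)+1/16-SX/4\}Y(1)\big],\qquad A(u)=E\big[\{4uZ+4SZ-1\}Y(1)\big].
\]
The functions $S-X/4$, $1/16-SX/4$, $4Z$ and $4SZ-1$ are linearly independent on $\{-1,1\}^3$, and all eight points have positive probability. So $Y(1)$ can be chosen to produce any pair $(L_1,A)$, and hence any cubic $P$. Choose $P=(u-1)^3=s^3$. Then $L_1=(u-1)^3+(3-u)Q_1\ge15/16$ on $[1,2]$. For $0<s\le2\alpha$, a set of measure $2\alpha$,
\[
\frac{|\theta_1-\tau^*|}{|\theta_1-\theta_2|}=\frac{L_1}{s^3}\ge\frac{15}{128\alpha^3}>\frac1{9\alpha^3}.
\]
This proves the last claim. \qed

\subsection{Proof of Theorem \ref{th:holder}}

Put $\Lambda=\log(44/\alpha)$, $A(t)=\IV(t)-\tau$ and $\Delta(t)=\AD(t)-\IV(t)$. By \eqref{eq:F}, $\Delta(t)=F_0(t_0)+F_1(t_1)-A(t)$. Since $E|D-p|\le1/2$, each $F_d$ has the form
\[
F(x)=\int\frac{\nu(dz)}{z+x}
\]
for a signed measure $\nu$ on $[c,1]$ of total variation at most $1/2$. In particular, $|\AD(t)-\tau|\le1/c$.

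\medskip
\emph{Step 1: one variable.} Let $F$ have this form, let $a$ be affine, and let $0<\eta\le e^{-2\Lambda}$. Suppose that $|F-a|\le\eta$ on a subset of $[0,1]$ of measure greater than $\alpha/2$. We show that
\begin{equation}\label{eq:step1}
\sup_{[0,1]}|a|\le(4c^{-3}+1)\eta^\beta.
\end{equation}
Let $N=\lfloor\log(1/\eta)/(2\Lambda)\rfloor\ge1$. Choose $x_0,\dots,x_N$ in the subset by (F3), with $\delta=\alpha/(2N)$. Fix $x\in[0,1]$, put $k=\sum_ix_i+(N-1)c-x\in[-1,2N]$, and expand in partial fractions:
\[
H(z)=\frac{(z-c)^{N-1}(z+k)}{\prod_{i=0}^N(z+x_i)}=\sum_{i=0}^N\frac{b_i}{z+x_i}.
\]
The coefficients of $z^{-1}$ and $z^{-2}$ at infinity show that $\sum_ib_i=1$ and $\sum_ib_ix_i=x$. Hence $a(x)=\sum_ib_ia(x_i)$, and
\[
|a(x)|\le\Big|\int H\,d\nu\Big|+\eta\sum_i|b_i|.
\]
On $[c,1]$ we have $0\le(z-c)/(z+x_i)\le1-c$, so $|H|\le(2N+1)(1-c)^{N-1}c^{-2}$. Using $c\le1/2$ and $Ne^{-cN/2}\le1/c$, we obtain
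\[
\Big|\int H\,d\nu\Big|\le3Nc^{-2}e^{-cN}\le3c^{-3}e^{-cN/2}\le3c^{-3}e^{c/2}\eta^\beta\le4c^{-3}\eta^\beta.
\]
At $z=-x_i$, the numerator of $H$ is at most $2^{N-1}\cdot2N$ in absolute value. By (F3) and $N^N/N!\le e^N$,
\[
\sum_i|b_i|\le\frac{N4^N}{N!\,\delta^N}\le N(8e/\alpha)^N\le(44/\alpha)^N\le\eta^{-1/2}.
\]
Since $\beta\le1/2$, this proves \eqref{eq:step1}.

\medskip
\emph{Step 2: two variables.} Suppose that $0<\eta\le e^{-2\Lambda}$ and that $\mathcal E=\{t\in[0,1]^2:|\Delta(t)|\le\eta\}$ has measure greater than $\alpha$. The points of $\mathcal E$ whose horizontal section has measure at most $\alpha/2$ form a set of measure at most $\alpha/2$, and likewise for vertical sections. So both sections through some $t^*\in\mathcal E$ have measure greater than $\alpha/2$. Step 1 applies to $F_0$ and $F_1$ with the affine functions
\[
a_0(x)=A(x,t_1^*)-F_1(t_1^*),\qquad a_1(x)=A(t_0^*,x)-F_0(t_0^*).
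\]
Because $A$ is affine, $A(t)=a_0(t_0)+a_1(t_1)+\Delta(t^*)$. Therefore $\sup_{[0,1]^2}|A|\le(8c^{-3}+3)\eta^\beta$.

\medskip
\emph{Step 3: the exceptional set.} Let $\eta_\alpha$ be the infimum of those $\eta>0$ for which $\{|\Delta|\le\eta\}$ has measure greater than $\alpha$ in $[0,1]^2$. Then $\{|\Delta|<\eta_\alpha\}$ has measure at most $\alpha$. Take $t$ outside this set. If $|\Delta(t)|<e^{-2\Lambda}$, apply Step 2 with $\eta\downarrow|\Delta(t)|$ to get
\[
|\AD(t)-\tau|\le|A(t)|+|\Delta(t)|\le(8c^{-3}+4)|\Delta(t)|^\beta\le9c^{-3}|\Delta(t)|^\beta.
\]
Otherwise $|\Delta(t)|^\beta\ge e^{-c/2}>3/4$, and \eqref{eq:hold} follows from $|\AD(t)-\tau|\le1/c$.

\medskip
\emph{Step 4: optimality.} For $N\ge1$, let $\gamma=44^{-N}$ and $z_j=3/8+j/(4N)$ for $j=1,\dots,N$. Define $r_j$ by
\[
\gamma\Big\{1-\frac{x^N}{\prod_j(x+z_j)}\Big\}=\sum_{j=1}^N\frac{r_j}{x+z_j}.
\]
Then
\[
|r_j|\le\frac{\gamma(4N)^{N-1}}{(j-1)!(N-j)!}\le\frac{\gamma(8e)^N}{8}.
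\]
Let $X$ be uniform on $\{z_1,\dots,z_N\}$, and let $Z$ be independent of $X$ and uniform on $\{-1,1\}$. Take the design with $p_V=\Pr(D=1\mid X,Z)=X+Z/8\in[1/4,3/4]$. On $\{X=z_j\}$ put $g=Nr_j+\gamma Z/8$, so that $|g|\le1/8$. Use \eqref{eq:construct} with
\[
Y(0)=0,\qquad Y(1)=g\,\frac{U-p_V}{p_V(1-p_V)}.
\]
Then $|Y(1)|\le1$, $E[Y(1)\mid V]=0$ and $E[DY(1)\mid V]=g$. In particular, $\tau=0$. For adjustment for $X$ and the instrument $\zeta=8Z$, Lemma \ref{lem:profile} gives
\[
\AD(t)=\sum_j\frac{r_j}{z_j+t_1}=\gamma\Big\{1-\prod_j\frac{t_1}{t_1+z_j}\Big\},\qquad\IV(t)=\gamma.
\]
On $\{t_1\le2\alpha\}$, which has measure $2\alpha$, each factor in the product is at most $6\alpha\le1/2$. On this set, the bias is therefore at least $44^{-N}/2$, while $|\Delta|\le\gamma(6\alpha)^N\le\alpha^N$. A valid bound with constant $C$ and exponent $\beta'>0$ would require $44^{-N}/2\le C\alpha^{N\beta'}$ for all $N$. This forces $\beta'\le\log44/\log(1/\alpha)$. \qed

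\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Altonji, J., T. Elder and C. Taber (2005). Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. \emph{Journal of Political Economy} 113, 151--184.
\item Apfel, N., J. Hatamyar, M. Huber and J. Kueck (2024). Learning control variables and instruments for causal analysis in observational data. arXiv:2407.04448.
\item Bhattacharya, R. and R. Nabi (2022). On testability of the front-door model via Verma constraints. arXiv:2203.00161.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Cornia, N. and J. Mooij (2014). Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects: An illustrative example. \emph{UAI Workshop on Causal Inference: Learning and Prediction}.
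\item de Luna, X. and P. Johansson (2014). Testing for the unconfoundedness assumption using an instrumental assumption. \emph{Journal of Causal Inference} 2, 187--199.
\item Donald, S., Y.-C. Hsu and R. Lieli (2014). Testing the unconfoundedness assumption via inverse probability weighted estimators of (L)ATT. \emph{Journal of Business \& Economic Statistics} 32, 395--415.
\item Durbin, J. (1954). Errors in variables. \emph{Review of the International Statistical Institute} 22, 23--32.
\item Entner, D., P. Hoyer and P. Spirtes (2013). Data-driven covariate selection for nonparametric estimation of causal effects. \emph{Proceedings of AISTATS}.
\item Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics} 139, 35--75.
\item Hausman, J. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.
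\item Huber, M. and J. Kueck (2022). Testing the identification of causal effects in observational data. arXiv:2203.15890.
\item Kummerfeld, E., J. Lim and X. Shi (2022). Data-driven automated negative control estimation (DANCE): Search for, validation of, and causal inference with negative controls. arXiv:2210.00528.
\item Lawlor, D., K. Tilling and G. Davey Smith (2016). Triangulation in aetiological epidemiology. \emph{International Journal of Epidemiology} 45, 1866--1886.
\item Lu, X. and H. White (2014). Robustness checks and robustness tests in applied economics. \emph{Journal of Econometrics} 178, 194--206.
\item Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. \emph{Proceedings of UAI}.
\item Mityagin, B. (2020). The zero set of a real analytic function. \emph{Mathematical Notes} 107, 529--530.
\item Oster, E. (2019). Unobservable selection and coefficient stability: Theory and evidence. \emph{Journal of Business \& Economic Statistics} 37, 187--204.
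\item Parente, P. and J. Santos Silva (2012). A cautionary note on tests of overidentifying restrictions. \emph{Economics Letters} 115, 314--317.
\item Pearl, J. (2000). \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press.
\item Robins, J., R. Scheines, P. Spirtes and L. Wasserman (2003). Uniform consistency in causal inference. \emph{Biometrika} 90, 491--515.
\item Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.
\item Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society B} 80, 531--550.
\item Wu, D.-M. (1973). Alternative tests of independence between stochastic regressors and disturbances. \emph{Econometrica} 41, 733--750.
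\item Xie, F., Z. Chen, S. Luo, W. Miao, R. Cai and Z. Geng (2024). Automating the selection of proxy variables of unmeasured confounders. arXiv:2405.16130.
\end{list}}

\end{document}
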